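\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\title{Exceptional Sets for Order Selection under Non-Identifiability and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how large a least squares penalty must be to select the order of a nonlinear regression when the regressors may react to past responses. We assume Gaussian errors with variance $\sigma^2$, a design that is informative for the true order $m_0$, and smooth nested classes that satisfy a crossing condition. The condition holds for logistic smooth transition regression with at least two regressors and at least two true regimes. Let order $m$ have $k_m$ parameters, and let $0\le d\le k_{m_0}$. With finitely many candidates, selection is consistent under every feedback rule, outside a set of true parameters of zero $d$-dimensional Hausdorff measure, if and only if the penalty of each order $m>m_0$ exceeds that of $m_0$ by $\sigma^2(k_m-d)\log n$ plus a term tending to infinity. In particular, a single rule makes BIC inconsistent on an open set of true parameters. Larger multiples of BIC can fail on smaller sets, whose maximal dimension we compute. For smooth transition regression, no fixed multiple of BIC is consistent at all orders, and the penalty must grow quadratically with the number of regimes.
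\end{abstract}

\noindent Key words and phrases: Model order selection; Minimal penalty; Non-identifiability; Feedback; Hausdorff and packing dimension; Smooth transition regression models.

\section{Introduction}
A penalized criterion selects the right number of regimes only if the penalty outweighs what the redundant regimes gain by fitting noise. \citet{mendes2026} studies this balance for least squares over nested, non-identified classes, with martingale difference errors and regressors that may depend on the whole past. For smooth transition regression, that paper asserts consistency of a BIC-type penalty, and indeed of penalties that diverge arbitrarily slowly. It asks whether strong consistency can be had at the $\log\log n$ rate known for autoregressions \citep{hq1979} and location mixtures \citep{gvh2013}. We show that neither is possible at that level of generality, and we find the exact boundary for Gaussian errors.

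For linear models, feedback is known to cost a logarithm. The basic example is due to \citet{laiwei1982}, and \citet{potscher1989} obtains consistency for penalties that dominate the logarithm of the largest eigenvalue of the design matrix. \citet{khamaru2021} and \citet{lattimore2023} prove lower bounds for estimation in which this cost is multiplied by the dimension. Recently, \citet{chen2026} ruled out nontrivial scale-free bounds in dimension two and higher, and \citet{liu2026} obtained an exact logarithm law for the self-tuning regulator.

Other results fix the feedback rule and discard a null set of true parameters. For linear least squares with Gaussian errors, \citet{sternby1977} and \citet{kumar1990} obtain convergence in this sense by placing a prior on the parameter, and \citet{ntr1994} show that the discarded set can be nonempty. Similar null sets occur in the coding bound of \citet{rissanen1986}; see also \citet{bh1998}. These results do not say how large the exceptional set of an order selection criterion can be, or how its size depends on the penalty.

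We answer both questions for smooth nonlinear classes that satisfy a crossing condition, under Gaussian errors and designs that are informative for the true order. A single feedback rule can make a redundant class with $k_m$ parameters gain $\sigma^2(k_m-d)\log n$ simultaneously on a set of true parameters of positive $d$-dimensional Hausdorff measure. No rule can exceed this by a diverging term on such a set. The case $d=k_{m_0}$ gives the penalty of \citet{schwarz1978}, which just fails. The case $d=0$ shows that consistency at every parameter requires charging for all parameters of the larger class, including those it shares with the true one.

Our rule samples where the two fitted classes currently agree. They then make the same forecasts, and the larger class has the better in-sample fit. The construction builds on the example of \citet{laiwei1982} and on the relation between forecast errors and residual sums of squares in \citet{wei1992}. Sampling where a linear fit vanishes also occurs in \citet{chen2026} and \citet{liu2026}. The upper bound uses the prior argument just described. The link between code lengths and fractal dimension goes back to \citet{ryabko1986} and, for packing dimension, to \citet{athreya2007}.

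Section~\ref{main} gives the assumptions and the two main theorems. Section~\ref{example} treats smooth transition regression, and Section~\ref{discussion} discusses the scope of the results. The proofs are in Section~\ref{s:proof} and the appendix.

\section{Main Result}\label{main}
The observations satisfy
\[
Y_i=f_0(X_i)+U_i,
\]
where $X_i$ lies in a compact set $\X\subset\R^p$ and the $U_i$ are independent $N(0,\sigma^2)$ variables. A \emph{rule} is a sequence of measurable maps that generate the regressors,
\[
X_i=\pi_i(Z,Y_1,\dots,Y_{i-1}),
\]
where the random element $Z$ is independent of the errors. The maps and the law of $Z$ stay fixed as $f_0$ varies. Deterministic regressors, exogenous regressors and bounded functions of lagged responses are all of this form.

The candidate classes $\F_m=\{f_m(\cdot;\theta):\theta\in\Theta_m\}$ are nested, with $\Theta_m\subset\R^{k_m}$ and $1\le k_1<k_2<\cdots$. Put
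\[
S_n(f)=\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad R_n(m)=\min_{f\in\F_m}S_n(f),\qquad \|g\|_n^2=\frac1n\sum_{i=1}^ng(X_i)^2.
\]
The estimator $\widehat m$ is the smallest minimizer of $R_n(m)+\pen_n(m)$ over $1\le m\le\bar m_n$. The penalty is nonrandom, nonnegative and $o(n)$ for each $m$. \citet{mendes2026} takes $\pen_n(m)=a_nk_m$, and BIC corresponds to $a_n=\sigma^2\log n$.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\Theta_m$ is compact and convex, and $f_m$ is infinitely differentiable on $\R^p\times\R^{k_m}$. There is $K>0$ such that $A_m=(2k_m)^K$ bounds $|\theta|$, $|f_m|$, $|\nabla_\theta f_m|$ and $\|\nabla^2_\theta f_m\|$ whenever $x\in\X$ and $\theta$ is within distance one of $\Theta_m$.
\end{assumption}

Fix the true order $m_0$, and suppose $\bar m_n>m_0$ for large $n$. We denote points of $\Theta_{m_0}$ by $\vt$ or $t$, and write $f_\vt=f_{m_0}(\cdot;\vt)$. The true parameter ranges over the open set
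\[
\Theta^\circ=\{\vt\in\operatorname{int}\Theta_{m_0}:f_\vt\notin\F_m\text{ for all }m<m_0\},
\]
assumed nonempty. We write $P_\vt$ for probabilities when $f_0=f_\vt$. To allow for label switching, fix a group $\Gamma$ of coordinate permutations, called \emph{relabellings}, that preserve $\Theta_{m_0}$ and satisfy $f_{\gamma\vt}=f_\vt$. Put $\delta(t,\vt)=\min_{\gamma\in\Gamma}|t-\gamma\vt|$.

\begin{definition}\label{d:inf}
A rule is \emph{informative} at $\vt\in\Theta^\circ$ if, $P_\vt$-almost surely, there is $c>0$ such that for all large $n$,
\begin{equation}\label{e:inf}
\|f_t-f_\vt\|_n\ge c\,\delta(t,\vt)\qquad\text{for all }t\in\Theta_{m_0}.
\end{equation}
The \emph{exceptional set} of a rule consists of those $\vt\in\Theta^\circ$ at which it is informative and $\widehat m$ does not tend to $m_0$ in probability. The \emph{strong exceptional set} is defined in the same way with almost sure convergence.
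\end{definition}

Thus we only count failures on designs that identify the true model well. No identifiability is assumed for $m>m_0$.

\begin{assumption}[Crossing]\label{a:cross}
For every $\vt^\circ\in\Theta^\circ$ and $m>m_0$ there are an interior point $\theta^*$ of $\Theta_m$ and points $x_1,\dots,x_L\in\X$ such that:
\begin{enumerate}
\item $f_m(\cdot;\theta^*)-f_{\vt^\circ}$ vanishes at each $x_l$, and has a nonzero derivative there along some segment in $\X$ centred at $x_l$;
\item the vectors $\nabla_\theta f_m(x_l;\theta^*)$ span $\R^{k_m}$, and the vectors $\nabla_\vt f_{\vt^\circ}(x_l)$ span $\R^{k_{m_0}}$;
\item if $t\in\Theta_{m_0}$ and $f_t(x_l)=f_{\vt^\circ}(x_l)$ for all $l$, then $t$ is a relabelling of $\vt^\circ$.
\end{enumerate}
\end{assumption}

In words, some function in the larger class crosses the true one at enough points to estimate both. Let $\Hd$ denote $d$-dimensional Hausdorff measure on $\R^{k_{m_0}}$. It is counting measure for $d=0$ and a multiple of Lebesgue measure for $d=k_{m_0}$.

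\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:smooth} and~\ref{a:cross} hold, $\bar m_n=\bar m>m_0$ is fixed, and $d\in[0,k_{m_0}]$. The following are equivalent.
\begin{enumerate}
\item The exceptional set of every rule is $\Hd$-null.
\item The strong exceptional set of every rule is $\Hd$-null.
\item For every $m$ with $m_0<m\le\bar m$,
\begin{equation}\label{e:threshold}
\pen_n(m)-\pen_n(m_0)-\sigma^2(k_m-d)\log n\longrightarrow+\infty.
\end{equation}
\end{enumerate}
Statement 1 also implies statement 3 when $\bar m_n$ varies and is eventually at least $\bar m$.
\end{theorem}

The second theorem describes which sets can be made exceptional for a multiple of BIC, and it allows the number of candidates to diverge. Write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension, and put
\[
d_\kappa=k_{m_0+1}-\kappa\,(k_{m_0+1}-k_{m_0}).
\]

\begin{theorem}\label{t:sets}
Suppose Assumptions~\ref{a:smooth} and~\ref{a:cross} hold, $\pen_n(m)=\kappa\sigma^2k_m\log n$ with $\kappa>1$, and $\log k_{\bar m_n}=o(\log n)$. Every point of $\Theta^\circ$ is the centre of a ball $B\subset\Theta^\circ$ such that the following holds for every nonempty Borel set $E\subset B$.
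\begin{enumerate}
\item If $\dim_HE<d_\kappa$, some rule that is informative on $B$ has $\limsup_nP_\vt(\widehat m>m_0)=1$ for all $\vt\in E$. If $\dim_HE>d_\kappa$, every rule that is informative on $E$ has $P_\vt(\widehat m\to m_0)=1$ for some $\vt\in E$.
\item If $\dim_PE<d_\kappa$, some rule that is informative on $B$ has $P_\vt(\widehat m>m_0)\to1$ for all $\vt\in E$. If $\dim_PE>d_\kappa$, every rule that is informative on $E$ has $\limsup_nP_\vt(\widehat m=m_0)=1$ for some $\vt\in E$.
\end{enumerate}
\end{theorem}

Hausdorff dimension therefore governs overfitting along a subsequence of sample sizes, and packing dimension governs overfitting along the whole sequence.

\begin{corollary}[BIC-type penalties]\label{c:bic}
Suppose Assumptions~\ref{a:smooth} and~\ref{a:cross} hold, and $\pen_n(m)=a_nk_m$.
\begin{enumerate}
\item There are a ball $B\subset\Theta^\circ$ and one rule, informative on $B$, with the following property at every $\vt\in B$. If $\limsup a_n/\log n<\sigma^2$, then $P_\vt(\widehat m>m_0)\to1$. If $a_n=\sigma^2\log n$, then $\liminf_nP_\vt(\widehat m>m_0)>0$.
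\item Let $a_n=\kappa\sigma^2\log n$ with $\kappa>1$, and let $\log k_{\bar m_n}=o(\log n)$. If $d_\kappa<0$, every exceptional set is empty. If $d_\kappa\ge0$, the largest Hausdorff dimension of an exceptional set is $d_\kappa$, and it is attained by a nonempty set.
\end{enumerate}
\end{corollary}

\section{Example}\label{example}
We take the multiple-regime smooth transition regression (STR) class in the form used by \citet{mendes2026}. The covariate is a pair $(x,s)\in\R^q\times\R$, and $f_m(x,s;\theta)=x'\beta_\theta(s)$ with
\begin{equation}\label{e:str}
\beta_\theta(s)=\phi_0+\sum_{j=1}^{m-1}\phi_jG_j(s),\qquad G_j(s)=\frac1{1+e^{-\lambda_j(s-\tau_j)}}.
\end{equation}
The constraints are $\sum_{j\ge0}|\phi_j|\le\bar\Phi$, $\lambda_j\in[0,\bar\lambda]$ and $\tau_j\in\mathcal T$, so $k_m=(q+2)m-2$. Relabellings permute the triples $(\phi_j,\lambda_j,\tau_j)$.

We assume that $q\ge2$, that $\bar\Phi,\bar\lambda>0$, and that $\X=\X_0\times\mathcal S$, where $\mathcal S$ and $\mathcal T$ are nondegenerate compact intervals. The compact set $\X_0$ is assumed to contain a nonempty, relatively open subset $\mathcal P$ of an affine hyperplane that misses the origin. This covers any $\X_0$ with interior points, and it also allows an intercept. Assumption~\ref{a:smooth} holds because the logistic function and its derivatives are bounded. We verify Assumption~\ref{a:cross} for $m>m_0\ge2$.

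\subsection{Identifiability at the true order}\label{ss:ident}
The derivative of $\beta_\theta$ in a direction $\dot\theta$ is
\begin{equation}\label{e:tangent}
\dot\beta=\dot\phi_0+\sum_j\Big[\dot\phi_jG_j+\{\dot\lambda_j(s-\tau_j)-\lambda_j\dot\tau_j\}\,\phi_jG_j(1-G_j)\Big].
\end{equation}
For distinct pairs $(\lambda_j,\tau_j)$ with $\lambda_j>0$, the functions $1$, $G_j$, $G_j(1-G_j)$ and $sG_j(1-G_j)$ are linearly independent. We recall the usual argument by poles \citep[cf.][]{fukumizu1996}. A real relation
\[
a_0+\sum_j[a_jG_j+(b_j+c_js)G_j(1-G_j)]=0
\]
extends to complex $s$. Among the indices with $(a_j,b_j,c_j)\ne0$, take one with the largest $\lambda_j$. The point $\tau_j+\mathrm i\pi/\lambda_j$ is a simple pole of $G_j$ and is not a pole of any other term. The double pole there can cancel only if $b_j=c_j=0$, since the point is not real. Then $a_j=0$ too, a contradiction.

Fix $\vt^\circ\in\Theta^\circ$ and write $\beta^\circ=\beta_{\vt^\circ}$. In any representation of $\beta^\circ$ in $\Theta_{m_0}$, the slopes are positive, the pairs $(\lambda_j,\tau_j)$ are distinct, and $\phi_j\ne0$ for $j\ge1$. Otherwise a regime could be dropped or merged without increasing $\sum|\phi_j|$. Linear independence now gives three facts: $\beta_t=\beta^\circ$ only for relabellings $t$ of $\vt^\circ$; the derivative \eqref{e:tangent} at $\vt^\circ$ vanishes identically only in the zero direction; and $\beta^\circ$ is not constant. It also shows that $\Theta^\circ$ is nonempty.

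\subsection{The crossing condition}\label{ss:cross}
For $u,v\in\R^q$, write $u\wedge v=uv'-vu'$, which vanishes exactly when $u$ and $v$ are linearly dependent. Choose $x^*\in\mathcal P$, an interior point $s^*$ of $\mathcal S$, and $s_1$ with $v:=\beta^\circ(s_1)-\beta^\circ(s^*)\ne0$. Since $q\ge2$, there are $u$ with $u\wedge v\neq0$ and $w\ne0$ with $w'x^*=0$.

Let $\Lambda_0$ be the rational span of the slopes of $\vt^\circ$. Choose $\lambda_1,\dots,\lambda_{m-1}\in(0,\bar\lambda)$ linearly independent over $\mathbb Q$ modulo $\Lambda_0$, and choose the $\tau_j$ in the interior of $\mathcal T$. Complete the definition of $\theta^*$ by
\[
\phi_j=\eps u\quad(j\ge1),\qquad \phi_0=\beta^\circ(s^*)+\eps^2w-\eps u\sum_jG_j(s^*).
\]
Since $|\beta^\circ(s^*)|<\bar\Phi$, this is an interior point of $\Theta_m$ for small $\eps>0$. Put
\[
\psi=\phi_0-\beta^\circ,\qquad \Delta=\beta_{\theta^*}-\beta^\circ=\psi+\eps u\sum_jG_j.
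\]
Then $\Delta(s^*)=\eps^2w$ and $\psi(s_1)=\psi(s^*)-v$. Fix $\eps$ so small that also $\psi(s^*)\wedge v\ne0$. It follows that
\begin{equation}\label{e:psi}
u\wedge\psi\text{ is not constant},\qquad a\wedge\psi\not\equiv0\text{ for every }a\in\R^q\setminus\{0\}.
\end{equation}

Let $\mathcal N=\{(x,s)\in\mathcal P\times\mathcal S:x'\Delta(s)=0,\ \Delta(s)\ne0\}$. At each point of $\mathcal N$, the affine function $x\mapsto x'\Delta(s)$ is nonconstant on $\mathcal P$, because $\mathcal P$ spans $\R^q$. So all points of $\mathcal N$ satisfy item 1 of Assumption~\ref{a:cross}. For $s$ near $s^*$, the section of $\mathcal N$ at $s$ is a nonempty, relatively open subset of an affine hyperplane of $\Delta(s)^\perp$ that misses the origin. Hence it spans $\Delta(s)^\perp$. For every real-analytic $h:\R\to\R^q$ we conclude that
\begin{equation}\label{e:wedge}
x'h(s)=0\text{ on }\mathcal N\quad\Longrightarrow\quad h\wedge\Delta\equiv0.
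\end{equation}

For a rational subspace $\Lambda\subset\R$, let $\mathbb K(\Lambda)$ be the field generated over $\R$ by $s$ and the functions $e^{\lambda s}$, $\lambda\in\Lambda$. The functions $s^le^{\lambda s}$ are linearly independent. By the choice of the slopes, the $e^{\lambda_js}$ are therefore algebraically independent over $\mathbb K(\Lambda_0)$, and so are the $G_j$. The components of $\psi$ lie in $\mathbb K(\Lambda_0)$.

\emph{The larger class.} At $\theta^*$, the derivative \eqref{e:tangent} is
\[
h=\dot\phi_0+\sum_j[\dot\phi_jG_j+g_j\,u\,G_j(1-G_j)],\qquad g_j(s)=\eps\{\dot\lambda_j(s-\tau_j)-\lambda_j\dot\tau_j\}.
\]
Suppose $h\wedge\Delta\equiv0$, and regard this as a polynomial identity in the $G_j$. The constant term gives $\dot\phi_0\wedge\psi\equiv0$, so $\dot\phi_0=0$. The coefficients of $G_j^2$ and $G_j$ then give
\[
g_j\,u\wedge\psi=\eps\,\dot\phi_j\wedge u,\qquad(\dot\phi_j+g_ju)\wedge\psi=0.
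\]
If $g_j$ were a nonzero constant, the first equation would make $u\wedge\psi$ constant. If $g_j$ were nonconstant, it would have a real zero, and the equation would force $u\wedge\psi\equiv0$. Both contradict \eqref{e:psi}. Hence $g_j\equiv0$, and the second equation gives $\dot\phi_j=0$. So $\dot\theta=0$. By \eqref{e:wedge}, the gradients of $f_m$ at $\theta^*$ over $\mathcal N$ span $\R^{k_m}$.

\emph{The true class.} Let $t\in\Theta_{m_0}$, and let $\Lambda$ be the rational span of $\Lambda_0$ and the $m_0-1$ slopes of $t$. Since $m-1>m_0-1$, there is a $\mathbb Q$-linear map $\chi:\R\to\mathbb Q$ that vanishes on $\Lambda$ but not on all the $\lambda_j$. The formula $\partial(s^le^{\lambda s})=\chi(\lambda)s^le^{\lambda s}$ defines an $\R$-linear derivation of the ring of exponential polynomials, and hence of its field of fractions. It vanishes on $\mathbb K(\Lambda)$, while
\[
\partial\Delta=\eps u\sum_j\chi(\lambda_j)G_j(1-G_j)\not\equiv0.
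\]
Suppose $h\in\mathbb K(\Lambda)^q$ and $h\wedge\Delta\equiv0$. Applying $\partial$ gives $h\wedge u\equiv0$. If $h\not\equiv0$, then $u\wedge\psi=u\wedge\Delta\equiv0$, which contradicts \eqref{e:psi}. So $h\equiv0$.

Apply this to $h=\beta_t-\beta^\circ$ and to the derivatives \eqref{e:tangent} at $\vt^\circ$. By \eqref{e:wedge} and Section~\ref{ss:ident}, $f_t=f_{\vt^\circ}$ on $\mathcal N$ only for relabellings $t$ of $\vt^\circ$, and the gradients at $\vt^\circ$ over $\mathcal N$ span $\R^{k_{m_0}}$.

Finally, choose finitely many points of $\mathcal N$ that satisfy item 2. They already give item 3 for $t$ in an open neighbourhood of the relabellings of $\vt^\circ$. Each remaining $t$ is excluded, together with a neighbourhood, by one more point of $\mathcal N$. By compactness, finitely many points suffice.

\begin{proposition}[Order selection for STR models]\label{p:str}
Consider the classes \eqref{e:str} under the conditions of this section.
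\begin{enumerate}
\item For every $m_0\ge2$, Theorems~\ref{t:main} and~\ref{t:sets} and Corollary~\ref{c:bic} apply, with $d_\kappa=(q+2)(m_0+1-\kappa)-2$.
\item Let $\bar m_n\to\infty$. If the exceptional set is empty for every rule and every $m_0\ge2$, then
\[
\pen_n(m)-\pen_n(m-1)-\sigma^2k_m\log n\to\infty\qquad\text{for every }m\ge3.
\]
For $\pen_n(m)=a_nk_m$, this requires $a_n/\log n\to\infty$.
\item Let $0\le\omega_n\to\infty$ with $\omega_n=o(n)$, and let
\[
\pen_n(m)=\sigma^2(k_1+\dots+k_m)\log n+m\,\omega_n.
\]
Then every strong exceptional set is empty, however fast $\bar m_n$ diverges.
\end{enumerate}
\end{proposition}
\begin{proof}
Part 1 was verified above. Part 2 is Theorem~\ref{t:main} with $d=0$ and $m_0=m-1$. For part 3, Proposition~\ref{p:true} below excludes underfitting. Proposition~\ref{p:upper}, applied to a point mass, gives
\[
R_n(m_0)-R_n(m)\le\sigma^2k_m\log n+Cm\log m+O(1)
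\]
almost surely, uniformly in $m>m_0$. The penalty difference exceeds $\sigma^2k_m\log n$ by at least $\omega_n+\sigma^2\log n\sum_{m_0<j<m}k_j$. For $m\ge m_0+2$ the last sum is at least a positive multiple of $m^2$. So eventually no $m>m_0$ is selected.
\end{proof}

For instance, with two regressors and two true regimes, the true parameter lies in $\R^6$ and $d_\kappa=10-4\kappa$. BIC can fail on an open set, twice BIC can fail on a set of dimension two, and failure is impossible exactly when $\kappa>5/2$.

\begin{remark}
Proposition 2 of \citet{mendes2026} asserts consistency for this class with $a_n=\frac12\log n$ and $\bar m_n=o(\log n)$, on an event $\mathbb F$. That event requires bounded regression functions, an exponential moment for the errors, and empirical separation of $f_0$ from the lower orders. Under our rule it holds surely for large $n$, by \eqref{e:norming} below. Yet for $\sigma=1$, Corollary~\ref{c:bic} gives $P_\vt(\widehat m>m_0)\to1$. The proposition therefore needs a further condition on the design. Its proof rests on an entropy bound that treats the functions empirically close to $f_0$ as a fixed small neighbourhood of $f_0$. Under our rule they include a random function that stays at a positive uniform distance from $f_0$.
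\end{remark}

\section{Discussion}\label{discussion}
Independent Gaussian errors are martingale differences, so our necessary conditions constrain any theorem that covers these classes with such errors and unrestricted predictable regressors. In particular, a $\log\log n$ penalty cannot give even weak consistency in that setting. The sufficient conditions are proved here only for Gaussian errors.

The rules we construct are nonstationary, and their design points converge to a finite random set. The results do not exclude smaller penalties for stationary designs. They do show that a design which identifies the true model well is not enough.

Assumption~\ref{a:cross} uses the curvature of the classes. It fails for nested linear models and for STR with $m_0=1$, where rescaling $f-f_0$ stays within the class and preserves the crossing points. We do not determine the threshold in those cases, and we have not verified the assumption for STR with $q=1$ or for mixtures of experts.

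\section{Proof of the main result}\label{s:proof}
By rescaling, we take $\sigma=1$. Put $D_n(m)=R_n(m_0)-R_n(m)$. The positive constants $c$ and $C$ may change from line to line. We write $Q_j=\tO(j^a)$ if, almost surely, $Q_j=O(j^{a+\eps})$ for every $\eps>0$. For a measure $\nu$, let $\nu[\vt,r]$ be the mass of the closed ball of radius $r$ about $\vt$, and put $\ell_\vt(r)=\log\nu[\vt,r]/\log r$. We use two results from geometric measure theory.

\begin{theorem}[Frostman's lemma, {\citealp[Theorem 8.8]{mattila1995}}]\label{t:frostman}
A Borel set $E$ with $\Hd(E)>0$ carries a probability measure $\nu$ such that $\nu[t,r]\le Cr^d$ for all $t$ and all $r>0$.
\end{theorem}

\begin{theorem}[{\citealp{cutler1995}; \citealp[Chapter 2]{falconer1997}}]\label{t:cutler}
Let $E$ be a nonempty bounded Borel set. If $\dim_HE<s$, there is a probability measure $\nu$ on the closure of $E$ with $\liminf_{r\to0}\ell_\vt(r)\le s$ for all $\vt\in E$. If $\dim_HE>s$, there is a probability measure $\nu$ on $E$ with $\liminf_{r\to0}\ell_\vt(r)\ge s$ for $\nu$-almost all $\vt$. Both statements also hold with $\dim_P$ and $\limsup$ in place of $\dim_H$ and $\liminf$.
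\end{theorem}

Since $\nu[\vt,r]$ is monotone in $r$, these limits can be computed along $r=n^{-a}$ for any fixed $a>0$.

The proofs rest on three propositions, which are established in the appendix. The first concerns the true order. The second bounds the gain of a redundant class under any rule, and the third constructs a rule that attains the bound.

\begin{proposition}\label{p:true}
Suppose Assumption~\ref{a:smooth} holds and the rule is informative at $\vt$. Let $B\subset\Theta^\circ$ be a closed ball that contains $\vt$ and no other relabelling of $\vt$. Then, $P_\vt$-almost surely, $\widehat m\ge m_0$ for all large $n$. Moreover, there are a random $c>0$ and points $t_n=\vt+\tO(n^{-1/2})$ such that, for all large $n$,
\[
S_n(f_t)-R_n(m_0)\ge cn|t-t_n|^2\qquad\text{for all }t\in B.
\]
\end{proposition}

\begin{proposition}\label{p:upper}
Suppose Assumption~\ref{a:smooth} holds. Fix a rule and a probability measure $\nu$ on $\Theta^\circ$, and put
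\[
I_n=\int\exp\{-[S_n(f_t)-R_n(m_0)]/2\}\,\nu(dt)\le1.
\]
For $\nu$-almost every $\vt$, $P_\vt$-almost surely and uniformly in $m>m_0$,
\[
D_n(m)\le k_m\log n+Ck_m\log(2k_m)+2\log I_n+O(1)\qquad\text{as }n\to\infty.
\]
\end{proposition}

\begin{proposition}\label{p:lower}
Suppose Assumptions~\ref{a:smooth} and~\ref{a:cross} hold, and fix $m>m_0$. Every point of $\Theta^\circ$ is the centre of a closed ball $B\subset\Theta^\circ$, on which $t\mapsto f_t$ is injective, with the following property. For every probability measure $\nu$ on $B$ there is a rule, informative on $B$, such that for every $\vt\in B$, under $P_\vt$ and for large $n$,
\begin{equation}\label{e:lower}
D_n(m)\ge k_m\log n+2\log\nu[\vt,n^{-1/2}]+V_n.
\end{equation}
Here $V_n=O_P(1)$, and $\liminf_nP_\vt(V_n>A)>0$ for every $A\in\R$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Statement 2 clearly implies statement 1.

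Suppose \eqref{e:threshold} fails for some $m$, so its left side is bounded above along a subsequence. Take a ball $B$ from Proposition~\ref{p:lower}. Choose a compact set $E\subset B$ with $\Hd(E)>0$ that carries a probability measure satisfying $\nu[\vt,r]\ge cr^d$ for $\vt\in E$ and $r\le1$. For $d=0$ take a point, and for $d=k_{m_0}$ take $B$. Otherwise take a product of $k_{m_0}$ self-similar Cantor sets of dimension $d/k_{m_0}$, with its natural measure. At every $\vt\in E$, \eqref{e:lower} gives $D_n(m)\ge(k_m-d)\log n+V_n-C$. Along the subsequence, order $m$ thus beats order $m_0$ with probability bounded away from zero. So $E$ lies in the exceptional set, whatever other candidates are present, and statement 1 fails.

Now suppose statement 3 holds, and let $E$ be the strong exceptional set of a rule. Both kinds of exceptional set are Borel, by Fubini's theorem, because the data are jointly measurable in $(\vt,Z,U_1,U_2,\dots)$. If $\Hd(E)>0$, then $\Hd(E\cap B)>0$ for one of the balls of Proposition~\ref{p:lower}, since countably many of them cover $\Theta^\circ$. Take $\nu$ on $E\cap B$ from Theorem~\ref{t:frostman}. At every $\vt\in E\cap B$, Proposition~\ref{p:true} gives, almost surely,
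\[
I_n\le\sum_{l\ge1}e^{-c(l-1)^2/2}\,\nu[t_n,ln^{-1/2}]=O(n^{-d/2}).
\]
By Proposition~\ref{p:upper}, for $\nu$-almost every $\vt$ we have $D_n(m)\le(k_m-d)\log n+O(1)$ almost surely for $m_0<m\le\bar m$. So \eqref{e:threshold} excludes overfitting, and Proposition~\ref{p:true} excludes underfitting. This contradicts $\nu(E)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sets}]
Take $B$ from Proposition~\ref{p:lower} with $m=m_0+1$. The penalty difference between these two orders is $(k_{m_0+1}-d_\kappa)\log n$. By \eqref{e:lower}, $D_n(m_0+1)$ exceeds it by at least
\[
\{d_\kappa-\ell_\vt(n^{-1/2})\}\log n+O_P(1).
\]
Choose $s$ strictly between the relevant dimension of $E$ and $d_\kappa$, and take $\nu$ from Theorem~\ref{t:cutler}. For each $\vt\in E$, the display tends to infinity in probability along a subsequence in the Hausdorff case, and along the whole sequence in the packing case. Since underfitting is excluded, both existence claims follow.

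For the converses, choose $s'$ and $s$ with $d_\kappa<s'<s$ and $s$ below the relevant dimension of $E$. Choose $\eps\in(0,1/2)$ with $(1-2\eps)s'>d_\kappa$, and take $\nu$ on $E$ from Theorem~\ref{t:cutler}. Fix $\vt\in E$ at which the conclusions of that theorem and of Proposition~\ref{p:upper} both hold. The nonrandom set
\[
N=\{n\ge2:\ell_\vt(n^{-1/2+\eps})\ge s'\}
\]
is cofinite in the Hausdorff case and infinite in the packing case. By Proposition~\ref{p:true}, almost surely for large $n$,
\[
I_n\le\nu[\vt,n^{-1/2+\eps}]+\exp(-n^\eps).
\]
Hence $2\log I_n\le-(1-2\eps)s'\log n+O(1)$ along $N$. Put $\rho_n=C\log(2k_{\bar m_n})/\log n$, which tends to zero. Uniformly over $m_0<m\le\bar m_n$,
\begin{align*}
D_n(m)-\kappa(k_m-k_{m_0})\log n
&\le\{\kappa k_{m_0}-(\kappa-1-\rho_n)k_m\}\log n+2\log I_n+O(1)\\
&\le(d_\kappa+o(1))\log n+2\log I_n,
\end{align*}
because the term in braces is eventually largest at $m=m_0+1$. The bound tends to $-\infty$ along $N$. So almost surely $\widehat m=m_0$ for all large $n\in N$, which proves both converses.
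\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:bic}]
For part 1, apply Proposition~\ref{p:lower} with $m=m_0+1$ and $\nu$ uniform on $B$. It gives $D_n(m_0+1)\ge(k_{m_0+1}-k_{m_0})\log n+V_n-C$, and Proposition~\ref{p:true} excludes underfitting.

For part 2, suppose a nonempty exceptional set has dimension above $d_\kappa$. Then so does its intersection with one of the balls of Theorem~\ref{t:sets}, which contradicts part 1 of that theorem. If $d_\kappa\ge0$, then \eqref{e:threshold} fails for $d=d_\kappa$ and $m=m_0+1$. By Theorem~\ref{t:main}, some exceptional set has positive $\mathcal H^{d_\kappa}$ measure.
\end{proof}

\appendix
\section{Proof of the auxiliary results}
We begin with a bound that holds under every rule. With derivatives taken in $t$, put
\[
W_n=\sup_{t\in\Theta_{m_0}}\Big\{\Big|\sum_{i\le n}U_i\nabla f_t(X_i)\Big|+\Big\|\sum_{i\le n}U_i\nabla^2f_t(X_i)\Big\|\Big\}.
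\]
On a ball containing $\Theta_{m_0}$, Sobolev's inequality gives $\sup|g|^\alpha\le C\int(|g|^\alpha+|\nabla g|^\alpha)$ for smooth $g$ and $\alpha>\max(k_{m_0},2)$. Apply it to each entry of the two sums, and use Burkholder's inequality at each fixed $t$. This gives $\E W_n^\alpha\le C_\alpha n^{\alpha/2}$ for all large $\alpha$. Hence $W_n=O_P(n^{1/2})$, and $W_n=\tO(n^{1/2})$ by the Borel--Cantelli lemma. By the mean value theorem, under $P_\vt$,
\begin{equation}\label{e:basic}
\big|S_n(f_t)-S_n(f_\vt)-n\|f_t-f_\vt\|_n^2\big|\le2W_n\,\delta(t,\vt),\qquad t\in\Theta_{m_0}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:true}]
On any set where $\delta(\cdot,\vt)$ is bounded away from zero, \eqref{e:inf} and \eqref{e:basic} give
\begin{equation}\label{e:far}
S_n(f_t)\ge S_n(f_\vt)+cn\qquad\text{for all large }n.
\end{equation}
The set of $t$ for which $f_t$ has order below $m_0$ is compact and contains no relabelling of $\vt$. So $R_n(m)\ge R_n(m_0)+cn$ for $m<m_0$. Since $\pen_n(m_0)=o(n)$, the first claim follows.

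The Hessian of $S_n(f_t)/2$ is
\[
\sum_{i\le n}\big\{\nabla f_t\nabla f_t'+(f_t-f_\vt)\nabla^2f_t-U_i\nabla^2f_t\big\}(X_i).
\]
Letting $t\to\vt$ in \eqref{e:inf} shows that the sum of the first terms is at least $cnI$ at $t=\vt$. On the ball $|t-\vt|\le\rho$, the Hessian is therefore at least $(cn-C\rho n-W_n)I$. Fix a small $\rho>0$, and let $t_n$ minimize $S_n(f_t)$ over this ball. Strong convexity gives $S_n(f_t)\ge S_n(f_{t_n})+cn|t-t_n|^2$ on the ball. Since $S_n(f_{t_n})\le S_n(f_\vt)$, \eqref{e:inf} and \eqref{e:basic} give $|t_n-\vt|\le CW_n/n$. On the rest of the bounded set $B$, the required inequality follows from \eqref{e:far}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Let $\mu_m$ be the uniform law on $\{\theta\in\R^{k_m}:|\theta|\le2A_m\}$, and put
\[
M_n(m)=\int e^{-S_n(f_m(\cdot;\theta))/2}\mu_m(d\theta),\qquad M_n=\int e^{-S_n(f_t)/2}\nu(dt)=I_ne^{-R_n(m_0)/2}.
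\]
Under $\int P_t\,\nu(dt)$, the conditional density of $(Y_1,\dots,Y_n)$ given $Z$ is $(2\pi)^{-n/2}M_n$. Likewise $(2\pi)^{-n/2}M_n(m)$ is the conditional density when the same rule is run with $\theta$ drawn from $\mu_m$. Thus $\sum_m2^{-m}M_n(m)/M_n$ is a nonnegative martingale under $\int P_t\,\nu(dt)$, and its paths are almost surely bounded. By Fubini's theorem they are bounded $P_\vt$-almost surely for $\nu$-almost every $\vt$. At such $\vt$,
\begin{equation}\label{e:ville}
\log M_n(m)\le\log M_n+m\log2+O(1)\qquad\text{uniformly in }m.
\end{equation}

Let $H_n=n+\sum_{i\le n}|Y_i|$, so that almost surely $H_n\le Cn$ for large $n$. Within distance one of $\Theta_m$, the Hessian of $\theta\mapsto S_n(f_m(\cdot;\theta))$ has norm at most $4A_m^2H_n$. Average this function over the ball of radius $A_m^{-1}H_n^{-1/2}$ about a minimizer in $\Theta_m$. The linear Taylor term averages to zero, even at a boundary minimizer, so the average is at most $R_n(m)+2$. By Jensen's inequality,
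\[
M_n(m)\ge e^{-R_n(m)/2-1}\,(2A_m^2H_n^{1/2})^{-k_m}.
\]
Combine this with \eqref{e:ville}, and use $m\le k_m$ and $A_m=(2k_m)^K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
\emph{Step 1: local geometry.} Fix $\vt^\circ\in\Theta^\circ$, take $\theta^*$ and $x_1,\dots,x_L$ from Assumption~\ref{a:cross}, and write $F_\theta=f_m(\cdot;\theta)$. By item 1 and the implicit function theorem, there are closed balls $B^*\subset\Theta_m$ about $\theta^*$ and $B\subset\Theta^\circ$ about $\vt^\circ$, and smooth maps $z_l:B^*\times B\to\X$, such that $z_l(\theta^*,\vt^\circ)=x_l$ and
\begin{equation}\label{e:agree}
F_\theta(z_l(\theta,t))=f_t(z_l(\theta,t)).
\end{equation}
Let $J(\theta,t)$ be the $L\times k_m$ matrix whose rows are the gradients $\nabla_\theta F_\theta(x)'$ at $x=z_l(\theta,t)$. After shrinking the balls, three properties hold.

First, $J$ has rank $k_m$ on $B^*\times B$, by item 2. So $J^+=(J'J)^{-1}J'$ is bounded and Lipschitz there.

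Second, there is $x_0\in\X$ with $F_\theta(x_0)-f_t(x_0)\ge c$ on $B^*\times B$. This is because $F_{\theta^*}-f_{\vt^\circ}$ changes sign at $x_1$.

Third, whenever each $y_l$ lies in the range of $z_l$,
\begin{equation}\label{e:norming}
\sum_{l=1}^L\{f_t(y_l)-f_\vt(y_l)\}^2\ge c\,\delta(t,\vt)^2,\qquad\vt\in B,\ t\in\Theta_{m_0},
\end{equation}
and $\delta(t,\vt)$ can be replaced by $|t-\vt|$ when $t\in B$. To see this, note that the Jacobian of $t\mapsto(f_t(x_l))_l$ at $\vt^\circ$ has a positive smallest singular value. For $t$ in an open ball $B_0$ about $\vt^\circ$ and $y_l$ near $x_l$, the Jacobian changes by less than half this value. That gives the bound with $|t-\vt|$ for $t,\vt\in B_0$, and hence \eqref{e:norming} when some relabelling of $t$ lies in $B_0$. The remaining $t$ form a compact set. On it the left side is positive for $\vt=\vt^\circ$ and $y_l=x_l$, by item 3. It stays bounded away from zero once $B\subset B_0$ and $B^*$ are small. In particular, $t\mapsto f_t$ is injective on $B$.

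\emph{Step 2: the rule.} Replace $\nu$ by its average with the uniform law on $B$. This costs at most $2\log2$ in \eqref{e:lower}.

Set $X_1=x_0$. The rule never uses $Y_1$, and a superscript $\flat$ will mark quantities computed without the first observation. The remaining observations come in stages $j=1,2,\dots$. Stage $j$ takes $n_j=2j-1$ observations at each of $L$ points, and so ends at time $N_j=1+Lj^2$. Let
\[
\nu_j(dt)\propto\exp\{-S^\flat_{N_j}(f_t)/2\}\,\nu(dt)
\]
be the posterior after stage $j$, with $\nu_0=\nu$, and let $\bar t_j\in B$ be its mean. Start from $\theta_0=\theta^*$. The points of stage $j$ are
\[
z_{jl}=z_l(\theta_{j-1},\bar t_{j-1}),\qquad l=1,\dots,L.
\]
By \eqref{e:agree}, the two classes make the same forecast throughout this stage, namely
\[
\widehat Y_i=F_{\theta_{j-1}}(X_i)=f_{\bar t_{j-1}}(X_i).
\]
Let $e_j\in\R^L$ collect the sums of $Y_i-\widehat Y_i$ at the $L$ points of stage $j$, and put $J_j=J(\theta_{j-1},\bar t_{j-1})$. Set
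\begin{equation}\label{e:update}
\theta_j=\theta_{j-1}+j^{-2}J_j^+e_j
\end{equation}
if this point lies in $B^*$. Otherwise reset $\theta_j=\theta^*$. The rule uses only the observed data, and by \eqref{e:norming} it is informative on $B$.

Fix $\vt\in B$ and work under $P_\vt$. Let $b=b(n)$ be the number of stages completed by time $n$, so that $b^2\sim n/L$. Put $Q_n=\sum_{i=2}^n(Y_i-\widehat Y_i)^2$. Let $\xi_j\in\R^L$ collect the sums of the errors $U_i$ at the points of stage $j$. Given the earlier stages, $\xi_j$ is $N(0,n_jI)$. In particular, $\xi_j=\tO(j^{1/2})$.

\emph{Step 3: convergence of the two fits.} For $t\in B$ and $r=|t-\vt|$, \eqref{e:basic} and \eqref{e:norming} give
\begin{equation}\label{e:two}
cj^2r^2-2W^\flat_{N_j}r\le S^\flat_{N_j}(f_t)-S^\flat_{N_j}(f_\vt)\le Cj^2r^2+2W^\flat_{N_j}r,
\end{equation}
where $W^\flat_{N_j}=\tO(j)$. The middle term is bounded for $r\le j^{-2}$, and this set has $\nu$-mass at least $cj^{-2k_{m_0}}$. For $r>j^{-1+\eps}$, the middle term is eventually at least $cj^{2\eps}$. So for each $\eps>0$, almost surely for large $j$,
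\begin{equation}\label{e:post}
\nu_j\{t:|t-\vt|>j^{-1+\eps}\}\le\exp(-j^\eps).
\end{equation}
It follows that $\int|t-\vt|^\alpha\,d\nu_j=\tO(j^{-\alpha})$ for every $\alpha\ge1$. Hence
\[
\bar t_j-\vt=\tO(j^{-1}),\qquad e_j=\xi_j+\tO(1).
\]

For $0<\eps<1$, the martingale $\sum_jj^{-1-\eps}J_j^+\xi_j$ is bounded in $L^2$ and so converges almost surely. Summation by parts, together with $e_j-\xi_j=\tO(1)$, gives
\[
\sup_{l\ge j}\Big|\sum_{i=j}^li^{-2}J_i^+e_i\Big|=\tO(j^{-1}).
\]
A sufficiently late reset cannot be followed by another, since these sums are eventually smaller than the radius of $B^*$. So \eqref{e:update} holds for all $j$ from some random $j_1$ on. Therefore $\theta_j$ converges to a limit $\theta_\infty$, and with $J_\infty=J(\theta_\infty,\vt)$,
\begin{equation}\label{e:rates}
\sup_{l\ge j}|\theta_l-\theta_{j-1}|=\tO(j^{-1}),\qquad J_j-J_\infty=\tO(j^{-1}).
\end{equation}

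\emph{Step 4: the larger class beats the forecasts.} We show that, almost surely,
\begin{equation}\label{e:gain}
Q_n-S_n^\flat(F_{\theta_b})\ge k_m\log n-O(1).
\end{equation}
In the unfinished stage $b+1$ we have $F_{\theta_b}(X_i)=\widehat Y_i$. So the left side equals
\[
\sum_{j\le b}\big(2e_j'u_j-n_j|u_j|^2\big),\qquad u_j=\big(F_{\theta_b}(z_{jl})-F_{\theta_{j-1}}(z_{jl})\big)_{l\le L}.
\]
The terms with $j<j_1$ are bounded uniformly in $b$. For $j_1\le j\le b$, put
\[
T_j=J_\infty(\theta_b-\theta_{j-1}),\qquad v_j=j^2(T_j-T_{j+1})=J_\infty J_j^+e_j,
\]
where $T_{b+1}=0$. By \eqref{e:rates} and Taylor's theorem, uniformly in $b$,
\[
T_j=\tO(j^{-1}),\qquad u_j=T_j+\tO(j^{-2}),\qquad v_j=J_\infty J_\infty^+e_j+\tO(j^{-1/2}).
\]
The matrix $J_\infty J_\infty^+$ is an orthogonal projection that fixes $T_j$. Consequently
\[
2e_j'u_j-n_j|u_j|^2=2v_j'T_j-n_j|T_j|^2+\tO(j^{-3/2}),
\]
and these errors are summable. Since $n_j=j^2-(j-1)^2$ and $T_{j+1}=T_j-j^{-2}v_j$, we have the identity
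\[
2v_j'T_j-n_j|T_j|^2=(j-1)^2|T_j|^2-j^2|T_{j+1}|^2+j^{-2}|v_j|^2.
\]
Summed over $j_1\le j\le b$, the first two terms on the right telescope to a nonnegative number. For the third, $v_j=J_jJ_j^+\xi_j+\tO(1)$, so
\[
j^{-2}|v_j|^2=n_jj^{-2}\eta_j+\tO(j^{-3/2}),\qquad\eta_j=|J_jJ_j^+\xi_j|^2/n_j.
\]
The projection $J_jJ_j^+$ has rank $k_m$ and is known before stage $j$. Hence the $\eta_j$ are independent chi-squared variables with $k_m$ degrees of freedom. The series $\sum_jn_jj^{-2}(\eta_j-k_m)$ converges almost surely, and $\sum_{j\le b}n_jj^{-2}=\log n+O(1)$. This proves \eqref{e:gain}.

\emph{Step 5: the cost of the forecasts.} We show that
\begin{equation}\label{e:cost}
Q_n-S_n^\flat(f_\vt)\le-2\log\nu[\vt,n^{-1/2}]+O_P(1).
\end{equation}
Put $\mathcal M_j=\int\exp\{[Q_{N_j}-S^\flat_{N_j}(f_t)]/2\}\,\nu(dt)$. Then $\mathcal M_j/\mathcal M_{j-1}=\int e^w\,d\nu_{j-1}$, where
\[
w(t)=e_j'a(t)-\tfrac12n_j|a(t)|^2,\qquad a(t)=\big(f_t(z_{jl})-f_{\bar t_{j-1}}(z_{jl})\big)_{l\le L}.
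\]
By Step 3, $\int|a|^\alpha\,d\nu_{j-1}=\tO(j^{-\alpha})$. Also $\int a\,d\nu_{j-1}=\tO(j^{-2})$, because the linear Taylor term about the posterior mean integrates to zero. With $\Sigma_j=\int aa'\,d\nu_{j-1}$, it follows that
\[
\int w\,d\nu_{j-1}=-\tfrac12n_j\tr\Sigma_j+\tO(j^{-3/2}),\qquad\int w^2\,d\nu_{j-1}=\xi_j'\Sigma_j\xi_j+\tO(j^{-3/2}),
\]
and $\int|w|^3\,d\nu_{j-1}=\tO(j^{-3/2})$.

We use the inequality $|e^w-1-w-w^2/2|\le|w|^3\max(1,e^w)$. Where $|t-\vt|\le(j-1)^{-3/4}$, $w$ tends to zero uniformly. By \eqref{e:post}, the complement has $\nu_{j-1}$-mass at most $\exp\{-(j-1)^{1/4}\}$. There $|w|=O(j)$ and $w\le|e_j|^2/(2n_j)=\tO(1)$, so its contribution decays faster than any power of $j$. Therefore
\[
\mathcal M_j/\mathcal M_{j-1}=1+\tfrac12\zeta_j+\tO(j^{-3/2}),\qquad\zeta_j=\xi_j'\Sigma_j\xi_j-n_j\tr\Sigma_j.
\]
The $\zeta_j$ are martingale differences of size $\tO(j^{-1})$. Their conditional variances $2n_j^2\tr(\Sigma_j^2)=\tO(j^{-2})$ are almost surely summable. Hence $\sum_j\zeta_j$ converges, and $\log\mathcal M_j$ converges almost surely to a finite limit.

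Restrict the integral defining $\mathcal M_b$ to $|t-\vt|\le n^{-1/2}$, and apply the upper bound in \eqref{e:two}. This gives
\[
Q_{N_b}-S^\flat_{N_b}(f_\vt)\le2\log\mathcal M_b-2\log\nu[\vt,n^{-1/2}]+C+2n^{-1/2}W^\flat_{N_b}.
\]
Given the completed stages, the unfinished stage adds to the left side a Gaussian variable whose mean and variance are $\tO(b^{-1})$. This proves \eqref{e:cost}.

\emph{Step 6: the first observation.} The remainders in \eqref{e:gain} and \eqref{e:cost} depend only on $U_2,U_3,\dots$. The first observation contributes $2U_1g-g^2$ to $S_n(f_\vt)-S_n(F_{\theta_b})$, where $g=F_{\theta_b}(x_0)-f_\vt(x_0)$. By Step 1, $g$ lies in a fixed interval $[c_1,c_2]$ with $c_1>0$. Moreover, \eqref{e:basic} and \eqref{e:norming} give, for large $n$ and a nonrandom $C$,
\[
R_n(m_0)-S_n(f_\vt)\ge-CW_n^2/n\ge-C\{(W_n^\flat)^2+U_1^2\}/n.
\]
Since $R_n(m)\le S_n(F_{\theta_b})$, these bounds combine with \eqref{e:gain} and \eqref{e:cost} to give \eqref{e:lower} with
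\[
V_n=2\min(c_1U_1,c_2U_1)-CU_1^2/n-V_n^\flat,
\]
where $V_n^\flat=O_P(1)$ is independent of $U_1$. Thus $V_n=O_P(1)$. Choose $A'$ with $P_\vt(V_n^\flat\le A')\ge1/2$ for all large $n$. For every $A$,
\[
\liminf_nP_\vt(V_n>A)\ge\tfrac12P\big(2c_1U_1>|A|+|A'|+1\big)>0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athreya et~al.(2007)]{athreya2007}
Athreya, K.~B., Hitchcock, J.~M., Lutz, J.~H., and Mayordomo, E. (2007). Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM Journal on Computing}, 37:671--705.

\bibitem[Barron and Hengartner(1998)]{bh1998}
Barron, A. and Hengartner, N. (1998). Information theory and superefficiency. \emph{Annals of Statistics}, 26:1800--1825.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

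\bibitem[Cutler(1995)]{cutler1995}
Cutler, C.~D. (1995). Strong and weak duality principles for fractal dimension in Euclidean space. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 118:393--410.

\bibitem[Falconer(1997)]{falconer1997}
Falconer, K. (1997). \emph{Techniques in Fractal Geometry}. Wiley.

\bibitem[Fukumizu(1996)]{fukumizu1996}
Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks}, 9:871--879.

\bibitem[Gassiat and van Handel(2013)]{gvh2013}
Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Transactions on Information Theory}, 59:1115--1128.

\bibitem[Hannan and Quinn(1979)]{hq1979}
Hannan, E.~J. and Quinn, B.~G. (1979). The determination of the order of an autoregression. \emph{Journal of the Royal Statistical Society, Series B}, 41:190--195.

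\bibitem[Khamaru et~al.(2021)]{khamaru2021}
Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M.~J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

\bibitem[Kumar(1990)]{kumar1990}
Kumar, P.~R. (1990). Convergence of adaptive control schemes using least-squares parameter estimates. \emph{IEEE Transactions on Automatic Control}, 35:416--424.

\bibitem[Lai and Wei(1982)]{laiwei1982}
Lai, T.~L. and Wei, C.~Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166.

\bibitem[Lattimore(2023)]{lattimore2023}
Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. In \emph{Proceedings of the 36th Conference on Learning Theory}.

\bibitem[Liu(2026)]{liu2026}
Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

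\bibitem[Mattila(1995)]{mattila1995}
Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[Mendes(2026)]{mendes2026}
Mendes, E.~F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

\bibitem[Nassiri-Toussi and Ren(1994)]{ntr1994}
Nassiri-Toussi, K. and Ren, W. (1994). On the convergence of least squares estimates in white noise. \emph{IEEE Transactions on Automatic Control}, 39:364--368.

\bibitem[P\"otscher(1989)]{potscher1989}
P\"otscher, B.~M. (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models. \emph{Annals of Statistics}, 17:1257--1274.

\bibitem[Rissanen(1986)]{rissanen1986}
Rissanen, J. (1986). Stochastic complexity and modeling. \emph{Annals of Statistics}, 14:1080--1100.

\bibitem[Ryabko(1986)]{ryabko1986}
Ryabko, B.~Ya. (1986). Noiseless coding of combinatorial sources, Hausdorff dimension, and Kolmogorov complexity. \emph{Problems of Information Transmission}, 22:170--179.

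\bibitem[Schwarz(1978)]{schwarz1978}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics}, 6:461--464.

\bibitem[Sternby(1977)]{sternby1977}
Sternby, J. (1977). On consistency for the method of least squares using martingale theory. \emph{IEEE Transactions on Automatic Control}, 22:346--352.

\bibitem[Wei(1992)]{wei1992}
Wei, C.~Z. (1992). On predictive least squares principles. \emph{Annals of Statistics}, 20:1--42.

\end{thebibliography}
\end{document}
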